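**TERM-BY-TERM MOMENT BOUNDS FOR QUADRATIC AND MULTILINEAR FORMS IN DEPENDENT RANDOM VARIABLES**

Claude

*Autonomous unpublished manuscript*

Let

$$(1)\qquad Q(x)=\sum_{I\subset\{1,\dots,n\},\ |I|=d}a_I\prod_{i\in I}x_i$$

be a multilinear form of degree $d\ge1$ with real coefficients, and let $G$ be a standard normal vector in $\mathbb R^n$. Let $\mathcal M$ be the set of multi-indices $\beta$ with no entry equal to $1$. Every polynomial $P=\sum_\alpha c_\alpha x^\alpha$ has a unique expansion $P=\sum_{\beta\in\mathcal M}x^\beta P_\beta$, where $P_\beta$ has degree at most one in each variable and is free of the variables occurring in $x^\beta$. Write $|P_\beta|$ for the Euclidean norm of its coefficients, and put

$$(2)\qquad \Phi(P)=\sum_{\beta\in\mathcal M}\sqrt{\beta!}\;|c_\beta|,\qquad \Psi(P)=\sum_{\beta\in\mathcal M}\sqrt{\beta!}\;|P_\beta|.$$

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm.

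Hanson and Wright [8] bound the tail of a quadratic form by expanding its powers and comparing each term with a Gaussian term. Their bound involves the norm of the matrix $((|a_{ij}|))$, which can be $\sqrt n$ times that of $((a_{ij}))$. Later proofs, such as [14], obtain the smaller norm by replacing the expansion with conditioning arguments that use independence.

We ask how much the expansion loses if like terms are collected first and absolute values are taken afterwards. This leads to $\Phi(Q^p)$, which allows no cancellation between different monomials. The answer is that only a constant factor is lost in the $L^p$ norm, in each fixed degree.

**THEOREM.** *For all $n$, all forms (1) and all even $p\ge2$,*

$$(3)\qquad EQ(G)^p\le\Phi(Q^p)\le\Psi(Q^p)\le K^p\,EQ(G)^p,\qquad K=\big(C\min\{d,\log_2p\}\big)^{d/2}.$$

In particular $K$ is bounded in terms of $d$ alone. The estimate of $\Phi$ gives a comparison which uses mixed moments of a single order.

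**COROLLARY 1.** *Let $p$ be even, and let $X$ and $R$ be random vectors with finite moments of order $dp$, with $R_i\ge0$ and $R$ independent of $G$. Suppose that, whenever $|\alpha|=dp$,*

$$EX^\alpha=0\quad\text{if }\alpha\notin\mathcal M,\qquad |EX^\alpha|\le\sqrt{\alpha!}\;ER^\alpha\quad\text{if }\alpha\in\mathcal M.$$

*Then $\|Q(X)\|_p\le K\|Q(R_1G_1,\dots,R_nG_n)\|_p$.*

With $R$ constant, this shows that the moment inequalities of [8] already imply the bound with the smaller norm. (The corollary handles the off-diagonal part, and for a diagonal matrix the two norms agree.)

The estimate of $\Psi$ removes the need for any moment to vanish. It shows that Gaussian comparison for all degrees and moments is decided by the two extreme cases $d=1$ and $p=2$.

**COROLLARY 2.** *Let $X$ be a random vector in $\mathbb R^n$, and suppose that for some $\lambda>0$*

$$(4)\qquad \Big\|\sum_i t_iX_i\Big\|_q\le\lambda\sqrt q\,|t|\qquad\text{for all }t\text{ and all }q\ge2,$$

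$$(5)\qquad \|F(X)\|_2\le\lambda^k|F|\qquad\text{for all multilinear forms }F\text{ of every degree }k.$$

*Then for all forms (1) and all even $p$,*

$$(6)\qquad \|Q(X)\|_p\le(4\lambda)^dK\,\|Q(G)\|_p.$$

*Conversely, (6) for all $d$ and all even $p$ implies (4) and (5) with $C\lambda$ in place of $\lambda$.*

Latała's two-sided estimates [11] of $\|Q(G)\|_p$ turn (6) into explicit tail bounds in every degree. Condition (5) is automatic for martingale differences with bounded conditional variances, and this gives the following extension of [8].

**COROLLARY 3.** *Let $X_i$, $i\in\mathbb Z$, be martingale differences for a filtration $(\mathcal F_i)$. Suppose that $v_i=E(X_i^2\mid\mathcal F_{i-1})\le\lambda^2$ and that (4) holds for all finite sums. Then (6) holds for forms of every degree in finitely many of the $X_i$.*

*Further, let $A=((a_{ij}))$ be real and symmetric with $0<\Lambda^2=\sum a_{ij}^2<\infty$, and suppose that $E(X_i^4\mid\mathcal F_{i-1})\le\lambda^4$ whenever $a_{ii}\ne0$. Then*

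$$S_N=\sum_{|i|,|j|\le N}a_{ij}X_iX_j-\sum_{|i|\le N}a_{ii}v_i$$

*converges almost surely and in quadratic mean, and its limit $S$ satisfies*

$$(7)\qquad P\{|S|\ge\varepsilon\}\le2\exp\Big(-c\min\Big\{\frac{\varepsilon}{\lambda^2\|A\|},\ \frac{\varepsilon^2}{\lambda^4\Lambda^2}\Big\}\Big),\qquad\varepsilon>0,$$

*where $\|A\|$ is the operator norm on $l_2$ of the signed matrix $A$.*

If the $v_i$ are nonrandom, $S$ is the sum studied in [8]. Taking $A$ of rank one shows that (4) is also necessary for (7), up to an absolute factor in $\lambda$. So under these conditional moment bounds, the inequality for quadratic forms is equivalent to the inequality for linear forms. The remarks at the end show that neither conditional moment bound can be dropped.

Wright [15] removed the symmetry assumption of [8]. For dependent variables, the closest results known to us are these.

- Adamczak [1] proves the inequality with $\|A\|$ under convex concentration. Adamczak and Wolff [2] treat higher degrees under independence or Sobolev-type inequalities.
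- Replacing the variables one at a time by Gaussian ones, as in Ziemann [16] and Davis and Power [5], extends to martingale differences whose *conditional* laws are uniformly subgaussian. Corollary 3 requires neither this nor convex concentration.
- Under (4) alone there are the bounds of Hsu, Kakade and Zhang [9] and of Chen and Sanz-Alonso [4]. In that generality (6) and (7) are false.
- For independent signs placed on a spread random set, a comparison like Corollary 1 can also be derived from the thinning theorem of Fang and Wang [7], which builds on Li [12].

We have not found (3), or the equivalence in Corollary 2, in the literature. We do not know whether $K$ can be replaced by $C^d$, and we treat only scalar coefficients.

PROOF OF THEOREM. The first inequality in (3) holds because $0\le EG^\alpha\le\sqrt{\alpha!}$, with $EG^\alpha=0$ off $\mathcal M$. The second holds because $c_\beta$ is the constant term of $P_\beta$.

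For the third we show that $\Phi$ is submultiplicative after a Gaussian shift of the origin, and halve the exponent repeatedly. This bounds $\Psi(Q^p)$ by a mixed norm of $Q$, which we then estimate. Induction over powers of two is an old device; for quadratic forms in random signs it appears in [6].

Let $Z$ be a standard complex normal vector in $\mathbb C^n$, so that the monomials $Z^\mu$ are orthogonal and $E|Z^\mu|^2=\mu!$. Set $\tau=2\sqrt2$. For a polynomial $P$ with complex coefficients and $z\in\mathbb C^n$, write

$$\Phi(P;z)=\Phi\big(P(z+\cdot)\big)=\sum_{\beta\in\mathcal M}\frac{|\partial^\beta P(z)|}{\sqrt{\beta!}}.$$

LEMMA 1. *For every holomorphic polynomial $f$ on $\mathbb C^n$, $\|f(Z)\|_2\le\|f(\sqrt2Z)\|_1$.*

PROOF. This is a case of Janson's complex hypercontractivity theorem [10], which states that $\|f(\rho Z)\|_q\le\|f(Z)\|_r$ when $0<r\le q<\infty$ and $0\le\rho\le\sqrt{r/q}$.

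LEMMA 2. *For all polynomials $P,P_1,P_2$ and all $z\in\mathbb C^n$,*

$$(8)\qquad \Psi(P)\le E\Phi(P;\tau Z),$$

$$(9)\qquad \Phi(P_1P_2;z)\le E\Phi(P_1;z+\tau Z)\cdot E\Phi(P_2;z+\tau Z).$$

PROOF. For $P=\sum c_\alpha x^\alpha$ put

$$H_\beta(P)^2=\sum_{\mu:\ \operatorname{supp}\mu\,\cap\,\operatorname{supp}\beta=\emptyset}|c_{\beta+\mu}|^2\,4^{|\mu|}\mu!,\qquad H(P)=\sum_{\beta\in\mathcal M}\sqrt{\beta!}\,H_\beta(P).$$

Clearly $|P_\beta|\le H_\beta(P)$. When $\mu$ and $\beta$ have disjoint supports, $c_{\beta+\mu}$ is the coefficient of $x^\mu$ in $\partial^\beta P/\beta!$. Orthogonality and Lemma 1 therefore give

$$\beta!\,H_\beta(P)\le\|(\partial^\beta P)(2Z)\|_2\le E|(\partial^\beta P)(\tau Z)|.$$

Hence $\Psi(P)\le H(P)\le E\Phi(P;\tau Z)$, which proves (8).

By translation we may take $z=0$ in (9), and it is then enough to show that $\Phi(P_1P_2)\le H(P_1)H(P_2)$. Write $P_j=\sum c^{(j)}_\alpha x^\alpha$. Then

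$$\Phi(P_1P_2)\le\sum_{\alpha+\alpha'\in\mathcal M}|c^{(1)}_\alpha|\,|c^{(2)}_{\alpha'}|\sqrt{(\alpha+\alpha')!}\,.$$

Given such a pair $\alpha,\alpha'$, let $L$ be the intersection of their supports. Write $\alpha=\beta+\mu$ and $\alpha'=\beta'+\mu'$, where $\mu$ and $\mu'$ are the restrictions to $L$. The supports of $\beta$ and $\beta'$ are disjoint from each other and from $L$. Thus $\beta,\beta'\in\mathcal M$ and

$$(\alpha+\alpha')!=\beta!\,\beta'!\,(\mu+\mu')!\le\beta!\,\beta'!\,2^{|\mu|+|\mu'|}\mu!\,\mu'!.$$

Define

$$s_j(\beta,L)=\sum_{\operatorname{supp}\mu=L}|c^{(j)}_{\beta+\mu}|\,2^{|\mu|/2}\sqrt{\mu!}$$

if $L$ is disjoint from $\operatorname{supp}\beta$, and $s_j(\beta,L)=0$ otherwise. We obtain

$$(10)\qquad \Phi(P_1P_2)\le\sum_{\beta,\beta'\in\mathcal M}\sqrt{\beta!\,\beta'!}\ \sum_Ls_1(\beta,L)\,s_2(\beta',L).$$

Since $\sum_{\operatorname{supp}\mu=L}2^{-|\mu|}=1$, the Cauchy–Schwarz inequality gives $\sum_Ls_j(\beta,L)^2\le H_\beta(P_j)^2$. A second application bounds the inner sum in (10) by $H_\beta(P_1)H_{\beta'}(P_2)$, as required.

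For the next lemma put $\gamma_r=\|Z_1\|_r=\Gamma(1+r/2)^{1/r}$. Note that $c\sqrt r\le\gamma_r\le C\sqrt r$ for $r\ge1$.

LEMMA 3. *For $r\ge1$ and $w\in\mathbb C^n$,*

$$(11)\qquad \|Q(w+Z)-Q(w)\|_r\le\tfrac\pi2\,\gamma_r\,\big\||\nabla Q(w+Z)|\big\|_r,$$

$$(12)\qquad \gamma_r\,\big\||\nabla Q(Z)|\big\|_r\le\sqrt{ed}\,\|Q(Z)\|_r\le\sqrt{ed}\;2^{d/2}\|Q(G)\|_r.$$

PROOF. Let $Z'$ be an independent copy of $Z$. For fixed $y\in\mathbb C^n$, the sum $y\cdot Z'=\sum y_iZ_i'$ has the law of $|y|Z_1$.

For (11) we use the rotation argument of Maurey and Pisier [13]. As $EQ(w+Z')=Q(w)$, the left side is at most $\|Q(w+Z)-Q(w+Z')\|_r$. With $Z_\theta=Z\sin\theta+Z'\cos\theta$, this difference equals

$$\int_0^{\pi/2}\nabla Q(w+Z_\theta)\cdot\dot Z_\theta\,d\theta.$$

Each pair $(Z_\theta,\dot Z_\theta)$ has the law of $(Z,Z')$, so Minkowski's inequality gives (11).

Next, for $t>0$,

$$t\,\nabla Q(Z)\cdot Z'=\frac1{2\pi}\int_0^{2\pi}Q(Z+te^{i\theta}Z')\,e^{-i\theta}\,d\theta.$$

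The integrand has $L^r$ norm $(1+t^2)^{d/2}\|Q(Z)\|_r$. The choice $t=d^{-1/2}$ gives the first half of (12).

Finally, write $Z=(G+iG')/\sqrt2$ with $G'$ an independent copy of $G$. The coefficient of $e^{-id\theta}$ in the trigonometric polynomial $Q(G\cos\theta+G'\sin\theta)$ is $2^{-d/2}Q(Z)$. For each $\theta$ this polynomial has the law of $Q(G)$, which gives the second half.

With these lemmas we can estimate $\Psi(Q^p)$. Choose $m$ with $2^{m-1}<p\le2^m$. Put $r_k=2^k$ for $0\le k<m$ and $r_m=p$, and define

$$u_0(z)=|Q(z)|,\qquad u_{k+1}(z)=\|u_k(z+\tau Z)\|_{r_k}\quad(0\le k\le m).$$

We claim that

$$(13)\qquad \Phi(Q^j;z)\le u_k(z)^j\qquad\text{for }0\le k\le m\text{ and }0\le j\le2^k.$$

For $k=0$ we have $\Phi(1;z)=1$ and $\Phi(Q;z)=|Q(z)|$, because multilinearity gives $\partial^\beta Q=0$ for every nonzero $\beta\in\mathcal M$. Suppose (13) holds for some $k<m$, and write $j\le2^{k+1}$ as $j_1+j_2$ with $0\le j_1,j_2\le2^k$. By (9) and Jensen's inequality,

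$$\Phi(Q^j;z)\le Eu_k(z+\tau Z)^{j_1}\cdot Eu_k(z+\tau Z)^{j_2}\le u_{k+1}(z)^j.$$

This proves (13). Together with (8) it yields

$$(14)\qquad \Psi(Q^p)\le Eu_m(\tau Z)^p=u_{m+1}(0)^p.$$

Let $Z^{(0)},\dots,Z^{(m)}$ be independent copies of $Z$. For a function $f$ of these vectors, let $[\![f]\!]$ be the mixed norm obtained by taking the $L^{r_0}$ norm in $Z^{(0)}$, then the $L^{r_1}$ norm in $Z^{(1)}$, and so on. Put $W_k=Z^{(k)}+\dots+Z^{(m)}$ and $W_{m+1}=0$. By homogeneity and the triangle inequality,

$$(15)\qquad u_{m+1}(0)=\tau^d[\![Q(W_0)]\!]\le\tau^d\sum_{k=0}^m[\![Q(W_k)-Q(W_{k+1})]\!].$$

The $k$th difference does not involve $Z^{(0)},\dots,Z^{(k-1)}$. Apply (11) in the variable $Z^{(k)}$, with $r=r_k$ and $w=W_{k+1}$, and then raise all the exponents to $p$. With $\ell=m-k+1$, the vector $W_k$ has the law of $\sqrt\ell\,Z$, so

$$[\![Q(W_k)-Q(W_{k+1})]\!]\le\tfrac\pi2\,\gamma_{r_k}\big\||\nabla Q(W_k)|\big\|_p=\tfrac\pi2\,\gamma_{r_k}\,\ell^{(d-1)/2}\big\||\nabla Q(Z)|\big\|_p.$$

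Now $r_k/p\le2^{2-\ell}$, and hence $\gamma_{r_k}\le C2^{-\ell/2}\gamma_p$. From (12) and (15) we get

$$(16)\qquad u_{m+1}(0)\le C\sqrt d\;4^d\,\|Q(G)\|_p\sum_{\ell=1}^{m+1}2^{-\ell/2}\ell^{(d-1)/2}.$$

For $1\le\ell\le m+1$ we have $2^{-\ell/4}\ell^{(d-1)/2}\le\min\{2d,m+1\}^{(d-1)/2}$. Also $m+1\le3\log_2p$. The sum in (16) is therefore at most $C(3\min\{d,\log_2p\})^{d/2}$. Thus $u_{m+1}(0)\le K\|Q(G)\|_p$, and (14) completes the proof.

PROOF OF COROLLARY 1. Let $Q^p=\sum c_\alpha x^\alpha$ and $Q_R(x)=Q(R_1x_1,\dots,R_nx_n)$. Then

$$EQ(X)^p\le\sum_{\alpha\in\mathcal M}|c_\alpha|\sqrt{\alpha!}\,ER^\alpha=E\Phi(Q_R^p).$$

Apply the theorem to $Q_R$ for each fixed value of $R$.

PROOF OF COROLLARY 2. We first deduce from (4) that

$$(17)\qquad \|X^\beta\|_2\le(4\lambda)^{|\beta|}\sqrt{\beta!}\qquad\text{for every multi-index }\beta.$$

Let $k=|\beta|\ge1$, and let $\sigma_i$ be independent random signs, independent of $X$. After averaging over the signs, every term in the expansion of $(\sum\sigma_i\sqrt{\beta_i}X_i)^{2k}$ is nonnegative. Keeping one term and using (4), we find

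$$\frac{(2k)!}{(2\beta)!}\prod_i\beta_i^{\beta_i}\;EX^{2\beta}\le(2\lambda^2k^2)^k.$$

Since $(2k)!\ge(2k/e)^{2k}$ and $(2\beta)!\le4^k\beta!^2\le4^k\beta!\prod\beta_i^{\beta_i}$, it follows that $EX^{2\beta}\le(2e^2\lambda^2)^k\beta!$. This gives (17).

Now let $P=Q^p$. Each nonzero $P_\beta$ is a multilinear form of degree $dp-|\beta|$, a constant if that degree is zero. By the Cauchy–Schwarz inequality, (5) and (17),

$$(18)\qquad EQ(X)^p\le\sum_{\beta\in\mathcal M}\|X^\beta\|_2\,\|P_\beta(X)\|_2\le(4\lambda)^{dp}\,\Psi(Q^p).$$

The theorem gives (6). For the converse, take $d=1$ and then $p=2$ in (6). In both cases $K\le C^d$.

PROOF OF COROLLARY 3. Write a multilinear form as $F=\sum_jx_jF_j$, where $F_j$ involves only indices less than $j$. Then

$$EF(X)^2=\sum_jE\big[v_jF_j(X)^2\big]\le\lambda^2\sum_jEF_j(X)^2.$$

Induction on the degree gives (5), so Corollary 2 applies.

Suppose for the moment that $A$ has finitely many nonzero entries. We show that for even $p$

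$$(19)\qquad \|S\|_p\le C\lambda^2\big(\sqrt p\,\Lambda+p\|A\|\big).$$

For standard normal variables this is the classical bound, with $\lambda=1$, obtained by diagonalizing the matrix and applying Bernstein's inequality. Deleting the diagonal of $A$ does not increase $\Lambda$ and at most doubles $\|A\|$. So (6) with $d=2$ proves (19) for the off-diagonal part.

For the diagonal part, consider the indices with $a_{ii}\ne0$ and put $Y_i=X_i^2-v_i$. These are martingale differences with conditional variances at most $\lambda^4$, so they satisfy (5) with $\lambda^2$ in place of $\lambda$. Also $|Y_i|\le\max\{X_i^2,\lambda^2\}$. Summing (17) over the subsets of $\operatorname{supp}\beta$ gives

$$EY^{2\beta}\le2^{|\beta|}(4\lambda)^{4|\beta|}(2\beta)!,$$

and hence $\|Y^\beta\|_2\le(C\lambda^2)^{|\beta|}\beta!$. Let $P=(\sum a_{ii}x_i)^p$, and let $T(y,z)=\sum a_{ii}y_iz_i$, a multilinear form of degree two. The coefficient of $y^\alpha z^\alpha$ in $T^p$ is that of $x^\alpha$ in $P$. Arguing as in (18), we get

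$$E\Big(\sum a_{ii}Y_i\Big)^p\le(C\lambda^2)^p\sum_{\beta\in\mathcal M}\beta!\,|P_\beta|=(C\lambda^2)^p\,\Psi(T^p).$$

The theorem and the Gaussian bound, applied to $T$, finish the proof of (19).

For general $A$, put $\Lambda_N^2=\sum_{|i|,|j|\le N}a_{ij}^2$. The operator norm is at most the Hilbert–Schmidt norm, so (19) with $p=4$ gives

$$E(S_M-S_N)^4\le C\lambda^8(\Lambda_M^2-\Lambda_N^2)^2\qquad(M\ge N).$$

Thus $S_N$ converges in $L^4$. By [3, Theorem 12.2], if partial sums satisfy $E(S_j-S_i)^4\le(\sum_{i<l\le j}b_l)^2$ with $b_l\ge0$, then their maximal deviation from the starting value exceeds $t$ with probability at most $Ct^{-4}(\sum b_l)^2$. Hence

$$P\Big\{\sup_{M\ge N}|S_M-S_N|>t\Big\}\le Ct^{-4}\lambda^8(\Lambda^2-\Lambda_N^2)^2\to0,$$

and the convergence is almost sure. Truncation increases neither $\Lambda$ nor $\|A\|$, so Fatou's lemma extends (19) to $S$.

Let $u$ be the minimum in (7), and let $c_0$ be a small absolute constant. If $c_0u\ge2$, choose an even $p$ in $[c_0u/2,\,c_0u]$. Then $\|S\|_p\le\varepsilon/e$ by (19), and Markov's inequality gives $P\{|S|\ge\varepsilon\}\le e^{-c_0u/2}$. If $c_0u<2$, then (7) with $c=c_0/4$ is trivial.

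REMARKS. (a) Condition (4) entered the proofs only through (17), which involves only the $|X_i|$ and may be assumed in its place. For example, let the $V_i$ be independent standard normal variables, and let $X_{2i-1}=V_i$. Given the past, let $X_{2i}$ be symmetric, with modulus $1+|V_i|$ with probability $(1+|V_i|)^{-4}$, and zero otherwise. Then multiply the whole sequence by one independent variable which is $0$ or $1$ with equal probabilities and is revealed at the start.

Corollary 3 applies with an absolute $\lambda$. Yet the conditional subgaussian constants are unbounded, and the Euclidean norm of $(X_1,\dots,X_n)$ is not concentrated.

(b) Neither conditional moment bound in Corollary 3 can be dropped. Fix an integer $L\ge2$ and a number $h>0$. With probability $1-e^{-h}$ let $D_1=\dots=D_n=0$. Otherwise draw the $D_i$ successively, equal to $1$ with probability $L/(L+1)$ and to $-L$ with probability $1/(L+1)$, and set them to zero after the first $-L$. These are martingale differences, at most one of them exceeds $1$ in modulus, and

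$$P\Big\{\sum D_i=n\Big\}\ge e^{-h-n/L}.$$

Let $\sigma_1,\dots,\sigma_n$ be independent signs, independent of the $D_i$.

First take $h=L^2$, $n=L^3$ and $X=(\sigma_1,\dots,\sigma_n,\sigma_1D_1,\dots,\sigma_nD_n)$. This is a martingale difference sequence. It satisfies (4) with an absolute $\lambda$: Khintchine's inequality handles the bounded terms, and the one large term has $L^q$ norm at most $|t|Le^{-h/q}\le|t|\sqrt q$. But $\sum X_iX_{n+i}=n$ with probability at least $\exp(-2n^{2/3})$, whereas (7) would give $2e^{-cn}$. So a bound on the conditional variances is needed even when the diagonal vanishes, and (5) cannot be omitted from Corollary 2.

Next take $h=L$, $n=L^2$ and $X_i=\sigma_i\sqrt{1-D_i}$. Now $v_i=1$, and (4) holds for the same reason as before. But $\sum(X_i^2-1)=-n$ with probability at least $\exp(-2\sqrt n)$. So the bound on conditional fourth moments cannot be omitted when diagonal terms are present.
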